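# Estimating the Bayes Threshold of Karmic, Quasi-Concave Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

For most performance measures used in binary classification, the optimal classifier compares the conditional probability of the positive class with a threshold that depends on the unknown distribution. We ask how accurately this threshold can be estimated. We determine the minimax rate, including logarithmic factors, for every analytic, quasi-concave Karmic measure, under β-Hölder smoothness in dimension d and any margin exponent α < d/β. The answer is governed by the level curves of the measure. If they are straight, as for the F-measure, the threshold can be estimated strictly faster than the conditional probability, and sometimes at the parametric rate. If they are curved, as for the G-mean, and α < 1, this one number is as hard to estimate as the whole conditional probability function in the supremum norm. That rate is the same for all α < 1 and drops by a factor of log n at α = 1.

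## 1 Introduction

Classifiers for imbalanced problems are usually judged by non-decomposable functions of the confusion matrix. Yan, Koyejo, Zhong and Ravikumar (2018) treat a broad family of these, the Karmic measures. They show that the Bayes classifier thresholds $\eta(x)=P(Y=1\mid X=x)$ at the solution $\delta^*$ of a fixed-point equation. Under a quasi-concavity condition the solution is unique and can be found by binary search.

Their guarantees concern the utility of the resulting classifier, and do not require the estimated threshold to approach $\delta^*$. Yet $\delta^*$ is of interest in itself. It is the risk above which one should act, and $\delta^*/(1-\delta^*)$ is the relative cost that the measure implicitly assigns to a false positive. **How well can $\delta^*$ be estimated, and how does this depend on the measure?**

Table 1 gives the answer, in terms of

$$\Lambda=\log n,\qquad H=(\Lambda/n)^{1/(2\beta+d)},\qquad A=H^\beta,\qquad \rho=A/\Lambda .$$

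Here $A$ is the minimax rate for estimating $\eta$ in the supremum norm (Stone, 1982).

**Table 1.** Minimax error for the Bayes threshold when $0\le\alpha<d/\beta$.

| Type of measure | Examples | Rate |
|---|---|---|
| constant | accuracy | $0$ |
| parallel | arithmetic mean, Youden's index | $n^{-1/2}$ |
| straight | F-measure, Jaccard index | $n^{-1/2}+\rho^{1+\alpha}$ |
| curved, $\alpha\ge1$ | G-mean, H-mean, Q-mean | $n^{-1/2}+\rho^{\alpha}$ |
| curved, $\alpha<1$ | G-mean, H-mean, Q-mean | $A$ |

The fixed-point equation involves the prevalence, the mean excess $\mathbb E(\eta(X)-\delta)_+$, and the selection rate $P(\eta(X)>\delta)$. For straight measures the selection rate cancels. For curved measures it does not, and a small, undetectable subpopulation can move the threshold by a constant multiple of $A$. Quasi-concavity prevents it from moving further.

Section 2 sets up the problem, and Section 3 studies the fixed-point equation. Section 4 describes the estimators. Section 5 states the main theorem, and Section 6 applies it to specific measures. All proofs are in the appendices.

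## 2 Problem Setup and Preliminaries

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $X$ has law $\mu$. Classifiers may be randomized. We write a confusion matrix as $\mathbf C=(\pi,r,w)$, where $\pi=P(Y=1)$, $r=\mathrm{TP}+\mathrm{FP}$ and $w=\mathrm{TP}$. Let $\mathcal D$ be the open convex set on which all four entries are positive. Subscripts on $g$ and $\tau$ denote partial derivatives.

**Assumption 1 (Performance measure).** The measure $g:\mathcal D\to\mathbb R$ is real analytic, Karmic ($g_w>0$), and quasi-concave in $(r,w)$ for each $\pi$.

At fixed $\pi$, a level curve $w(r)$ of $g$ has first and second derivatives

$$\tau=-g_r/g_w,\qquad \kappa=\tau_r+\tau\tau_w .$$

Quasi-concavity gives $\kappa\ge0$.

**Definition 2.1 (Types).** The measure is *curved* if $\kappa\not\equiv0$. It is *straight* if $\kappa\equiv0$ and $\tau_w\not\equiv0$. Otherwise $\tau$ depends only on $\pi$, and the measure is *constant* or *parallel* according to whether $\tau$ is constant or not.

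Put $R(\delta)=\mu(\eta>\delta)$ and $W(\delta)=\mathbb E(\eta(X)-\delta)_+$. A rule that thresholds $\eta$ at $\delta$, breaking ties in any way, has confusion matrix $(\pi,r,W(\delta)+\delta r)$ for some $r\in[R(\delta),R(\delta-)]$. We call such a $(\delta,r)$ a *threshold pair*. Let

$$\Psi_\delta(\pi,r,v)=\delta-\tau(\pi,r,v+\delta r).$$

**Definition 2.2 (Bayes threshold).** A number $\delta^*$ is a Bayes threshold if $\Psi_{\delta^*}(\pi,r^*,W(\delta^*))=0$ for some threshold pair $(\delta^*,r^*)$.

This is the equation of Yan et al., extended to allow an atom of $\eta(X)$ at $\delta^*$.

Fix a compact search interval $I\subset(0,1)$. To exclude a vacuous problem, we require $I$ to be *admissible*: some $\mathbf C\in\mathcal D$ satisfies

$$\tau(\mathbf C)\in\operatorname{int}I,\qquad \frac{\pi-w}{1-r}<\tau(\mathbf C)<\frac wr. \tag{1}$$

Distances in $\mathbb R^d$ are measured in the maximum norm.

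**Assumption 2 (Distributions).** The class $\mathcal P(\alpha,\beta,M)$ consists of the distributions satisfying the following conditions.

- **(a)** On the support of $\mu$, $\eta$ agrees with a function on $\mathbb R^d$ whose value at any $x'$ is within $M\|x'-x\|^\beta$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$ at any $x$.
- **(b)** $\mu$ has a density bounded by $M$, and every ball of radius $s\le1$ centred in its support has mass at least $s^d/M$.
- **(c)** Every threshold rule with level within $1/M$ of $I$ has all four entries at least $1/M$, and there is a Bayes threshold $\delta^*\in I$.
- **(d)** $\mu(|\eta-\delta^*|\le s)\le Ms^\alpha$ for all $s>0$.

We take $M\ge1$, so (d) is void when $\alpha=0$. Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the distribution in the class.

### 2.1 Related Work

**Threshold characterizations.** Koyejo et al. (2014), Narasimhan et al. (2014) and Yan et al. (2018) derive the form of the Bayes classifier. Singh and Khim (2022) allow atoms by randomizing at the threshold. The statistical guarantees in these papers concern excess utility.

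**Estimation of the threshold.** The closest work is Chzhen (2019). For the F-measure he proves $\mathbb E|\hat\delta-\delta^*|=O(n^{-\beta/(2\beta+d)})$ for every margin exponent. His lower bound is for the excess score. Della Vecchia (2026) treats linear-fractional measures and controls the threshold by the $L_1$ error of $\hat\eta$ plus a parametric term. Our rate for straight measures is of smaller order than these bounds for every $\alpha$, and polynomially smaller for $\alpha>0$. We know of no earlier minimax rate for the threshold of a curved measure.

**Nonsmooth functionals.** Approximating a nonsmooth function, estimating the approximant without bias, and proving optimality with moment-matching priors are ideas of Lepski, Nemirovski and Spokoiny (1999). They were developed by Cai and Low (2011) and Han, Jiao and Mukherjee (2020), whose pilot and clipping steps we also use. The known bounds for the $L_1$ norm over Hölder classes leave a logarithmic gap. To avoid such a gap we telescope over bandwidths, in the spirit of multilevel Monte Carlo (Giles, 2008). Our one-sided priors use Chebyshev extrapolation, as in Wu and Yang (2019). Chen and Gao (2025) estimate functionals such as $R(\delta)$ when the gradient of $\eta$ does not vanish on the level set, which we do not assume.

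## 3 The Bayes Threshold Revisited

The fixed-point equation is well conditioned even when $\eta(X)$ has no density.

**Lemma 3.1.** Under Assumptions 1 and 2(c), every threshold pair $(\delta,r)$ with $\delta\ne\delta^*$ and $\delta$ within $1/M$ of $I$ satisfies

$$\frac{\Psi_\delta(\pi,r,W(\delta))}{\delta-\delta^*}\ge c .$$

In particular, $\delta^*$ is unique in $I$. The rule given by $(\delta^*,r^*)$ maximizes $g$ among all classifiers with confusion matrix in $\mathcal D$.

To decide on which side of $\delta^*$ a point lies, we therefore need $R$ only up to a horizontal shift.

**Lemma 3.2.** Under the same assumptions, there is $c_1>0$ with the following property. Let $\delta\in I$ and $s=|\delta-\delta^*|>0$. Suppose that

$$|\hat\pi-\pi|\le c_1s,\qquad |\hat W-W(\delta)|\le c_1s, \tag{2}$$

$$R(\delta+c_1s)-c_1s\le\hat R\le R(\delta-c_1s)+c_1s. \tag{3}$$

Then $\Psi_\delta(\hat\pi,\hat R,\hat W)$ is defined and has the sign of $\delta-\delta^*$. If $\kappa\equiv0$, then (2) alone gives this sign for every $\hat R$ at which the expression is defined, and such an $\hat R$ exists.

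## 4 Algorithmic Consequence: Binary Search with Corrected Signs

A *block of size $n'$* is a Poisson$(n')$ number of fresh observations. Our blocks have total expected size $O(n)$, so the procedure uses $O(n)$ observations except with exponentially small probability. Replacing $n$ by a small constant multiple fits it into the sample without changing any rate.

### 4.1 Estimation of the Conditional Probability

Given a block, a point $x$ and a bandwidth $h$, consider the observations with $\|X_j-x\|\le h$. Let $U_j$ be the vector of monomials of degree less than $\beta$ in $(X_j-x)/h$, and let $\Gamma=(n'h^d)^{-1}\sum_jU_jU_j^\top$.

Fix a small constant $\lambda>0$. If $\Gamma\succeq\lambda\,\mathrm{Id}$ and there are at most $n'h^d/\lambda$ such observations, let $\hat\eta_h(x)$ be the intercept of the least-squares fit of $Y_j$ on $U_j$. Otherwise let $\hat\eta_h(x)=0$. The *pilot* $\tilde\eta$ is this estimator with $n'=n$ and $h=H$.

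The following bounds are standard in form (compare Audibert and Tsybakov, 2007).

**Lemma 4.1.** Let $n'\le n$, $h\le1$ and $n'h^d\ge n^{\beta/(2\beta+d)}$. For $x$ in the support of $\mu$,

$$|\mathbb E\hat\eta_h(x)-\eta(x)|\le Ch^\beta,\qquad \mathbb E(\hat\eta_h(x)-\eta(x))^2\le C\Big(h^{2\beta}+\frac1{n'h^d}\Big).$$

There is a constant $B$ such that $P(|\tilde\eta(x)-\eta(x)|>BA)\le n^{-10}$.

### 4.2 Estimation of the Confusion Matrix

Let $\psi_0(u)=1\{u>0\}$ and $\psi_1(u)=u_+$. Take a fresh sample $(X_j,Y_j)_{j\le n}$, and let $\hat\pi$ be its label mean. The *plug-in estimates* $\hat R$ and $\hat W$ are the averages of $\psi_p(\tilde\eta(X_j)-\delta)$ for $p=0$ and $p=1$ respectively.

We next construct estimates with less bias. For a small constant $c_0>0$, put

$$N=\alpha+1,\qquad J=\lceil(N+3)\log_2\Lambda\rceil,\qquad T=c_0^2\Lambda,$$

$$h_\ell=2^{-\ell/\beta}H,\qquad k_\ell=\lceil c_0\Lambda/(\ell+1)^3\rceil\qquad(0\le\ell\le J).$$

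For each $\ell\le J$ and $j\le k_\ell$, use a separate block of size $n/\Lambda$ to compute

$$Z_{0,j}=\frac{\hat\eta_{h_0}(x)-\delta}{A},\qquad Z_{\ell,j}=\frac{\hat\eta_{h_\ell}(x)-\hat\eta_{h_{\ell-1}}(x)}{A}\quad(\ell\ge1).$$

With $u=(\eta(x)-\delta)/A$, our estimate of $e^{\mathrm itu}$ is

$$\hat E(t)=\prod_{\ell=0}^J\ \sum_{m=0}^{k_\ell}\frac{(\mathrm it)^m}{m!}Z_{\ell,1}\cdots Z_{\ell,m}.$$

Let $K$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $S_p$ be the convolution of $\psi_p1_{[-3B,3B]}$ with $TK(T\,\cdot)$. Then $0\le S_0\le1$, and

$$S_p(u)=\int_{-T}^T\phi_p(t)e^{\mathrm itu}\,dt\qquad\text{with }|\phi_p|\le C .$$

Let $\hat S_p(x)$ be the real part of $\int_{-T}^T\phi_p(t)\hat E(t)\,dt$, clipped to $[-n,n]$. The *corrected estimates* $\hat R$ (for $p=0$) and $\hat W$ (for $p=1$) are the averages over the fresh sample of

$$\xi_p(x,y)=(y-\delta)^p\,1\{\tilde\eta(x)>\delta+BA\}+A^p\hat S_p(x)\,1\{|\tilde\eta(x)-\delta|\le BA\}.$$

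### 4.3 Estimation of the Threshold

The *test at $\delta$* returns the sign of $\Psi_\delta(\hat\pi,\hat R,\hat W)$, or an arbitrary sign if this is zero or undefined. Its inputs are chosen as follows.

- For a curved measure with $\alpha<1$, use the plug-in estimates.
- For a curved measure with $\alpha\ge1$, use the corrected estimates.
- For a straight measure, use the corrected $\hat W$. Take $\hat R$ to be the midpoint of the interval on which the expression is defined.

The search is that of Yan et al. (2018), with a majority vote added.

> **Algorithm 1.** Prepare three independent copies of the test and start from the interval $I$. At each of $\lceil\log_2n\rceil$ steps, run the three tests at the midpoint. Keep the left half if the majority sign is positive, and the right half otherwise. Output the final midpoint $\hat\delta$.

For a parallel measure, output $\tau(\hat\pi)$, with $\hat\pi$ clipped to $[1/M,1-1/M]$.

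## 5 Statistical Analysis: Minimax Rates

**Theorem 5.1.** Let $g$ satisfy Assumption 1, let $I$ be admissible, and let $\beta>0$ and $0\le\alpha<d/\beta$. Let $a_n$ be the rate in Table 1 for the type of $g$. For every sufficiently large $M$,

$$\inf_{\hat\delta}\ \sup_{P\in\mathcal P(\alpha,\beta,M)}\mathbb E_P|\hat\delta-\delta^*(P)|\ \asymp\ a_n .$$

The estimators of Section 4 attain this rate.

The lower bounds $A$, $\rho^\alpha$ and $\rho^{1+\alpha}$ are each proved with a single marginal $\mu$. Unlabeled data therefore cannot improve them.

### 5.1 Key Lemmas

The first three lemmas give the upper bound for straight and curved measures. The parallel and constant cases are immediate.

**Lemma 5.1.** Fix $\varepsilon\in(0,1)$ and take $c_0$ small enough. If $x$ is in the support of $\mu$ and $u=(\eta(x)-\delta)/A$ satisfies $|u|\le2B$, then

$$|\mathbb E\hat S_p(x)-S_p(u)|\le C\Lambda^{-N-1},\qquad \mathbb E\hat S_p(x)^2\le n^\varepsilon .$$

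**Lemma 5.2.** For each $\delta\in I\setminus\{\delta^*\}$, the test returns the wrong sign with probability at most $Ca_n/|\delta-\delta^*|$.

**Lemma 5.3.** Algorithm 1 satisfies $\mathbb E|\hat\delta-\delta^*|\le Ca_n$.

The lower bounds use the following priors. Part (b) supplies the hidden subpopulation responsible for the last row of Table 1.

**Lemma 5.4.** For each integer $k\ge1$, there are pairs of probability measures $\nu_0,\nu_1$ with equal moments up to order $k$, of each of the following kinds.

- **(a)** Given $p\in\{0,1\}$, both are supported on $\{\sigma\le|u|\le1\}$, where $\sigma=1/(100k)$, and $\int\psi_p\,d(\nu_1-\nu_0)=\sigma^p/8$.
- **(b)** $\nu_0$ is supported on $[-1,-\frac12]$, $\nu_1$ is supported on $[-1,-\frac12]\cup\{1\}$, and $\nu_1\{1\}\ge14^{-k}$.

## 6 Explicit Rates for Specific Metrics

The arithmetic mean and Youden's index have $\tau=\pi$, so they are parallel. The $F_1$-measure and the Jaccard index have $\tau=w/(\pi+r)$, so they are straight. For the G-, H- and Q-means, $\tau/(1-\tau)$ equals, respectively,

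$$\frac{\mathrm{TP}}{\mathrm{TN}},\qquad \frac{(1-\pi)\,\mathrm{TP}^2}{\pi\,\mathrm{TN}^2},\qquad \frac{\pi^2\,\mathrm{FP}}{(1-\pi)^2\,\mathrm{FN}} .$$

As $r$ increases along a level curve, TP and FP increase while TN and FN decrease. These three measures are therefore curved. Evaluating (1) at $(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})=(3,1,1,3)/8$ shows that any $I\supset[\frac13,\frac23]$ is admissible for all of the measures above.

### 6.1 Conditional Probabilities with a Bounded Density

The $\eta$-continuity assumption of Yan et al. asks that $\eta(X)$ have a bounded density with full support. It implies the margin condition with $\alpha=1$, and our hard distributions for $\alpha=1$ satisfy it.

**Corollary 6.1.** Let $\beta<d$, and restrict $\mathcal P(1,\beta,M)$ to distributions for which $\eta(X)$ has a full-support density bounded by $M$. The minimax rate is $\rho$ for curved measures and $n^{-1/2}+\rho^2$ for straight ones. In particular, the F-measure threshold can be estimated at rate $n^{-1/2}$ if and only if $\beta\ge d/2$.

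For Lipschitz $\eta$ in the plane, the rates are $n^{-1/2}$ for the F-measure and $n^{-1/4}(\log n)^{-3/4}$ for the G-mean.

### 6.2 No Margin Assumption

In the same example with $\alpha=0$, the rates become $n^{-1/4}(\log n)^{-3/4}$ and $n^{-1/4}(\log n)^{1/4}$. They lie on opposite sides of the regression rate $n^{-1/4}$.

In general, Lemma 4.1 gives an estimator of $\eta$ with $L_1(\mu)$ error $O(n^{-\beta/(2\beta+d)})=o(A)$. Hence the type of guarantee known for linear-fractional measures extends to no curved measure.

**Corollary 6.2.** For a curved measure and $\alpha<\min\{1,d/\beta\}$, no procedure turns every regression estimator $\hat\eta$ into a threshold estimator satisfying

$$\mathbb E|\hat\delta-\delta^*|\le C\big(\mathbb E\|\hat\eta-\eta\|_{L_1(\mu)}+n^{-1/2}\big)$$

throughout $\mathcal P(\alpha,\beta,M)$, for large $M$.

## 7 Conclusion

The difficulty of estimating the Bayes threshold is determined by whether the level curves of the measure are parallel, straight or curved. Our results do not cover $\alpha\beta\ge d$, adaptation to unknown smoothness, or measures that are not quasi-concave, such as the Matthews correlation coefficient.

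## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** The threshold pairs form a curve along which $\delta$ is nondecreasing and $r$ is nonincreasing. Parametrize it by $\delta-r$, so that both coordinates are Lipschitz. Almost everywhere, $W(\delta)$ has derivative $-r\delta'$, and hence $w'=\delta r'$. Writing $\Psi=\delta-\tau$ along the curve, we get

$$\Psi'=\delta'+|r'|(\kappa+\tau_w\Psi).$$

Let $\Phi=\exp(-\int|r'|\tau_w)$. The confusion matrices stay in a compact subset of $\mathcal D$, so $c\le\Phi\le C$. Moreover,

$$(\Phi\Psi)'=\Phi\,(\delta'+\kappa|r'|)\ge c\,\delta'. \tag{4}$$

Integrating from $(\delta^*,r^*)$ proves the inequality and uniqueness.

Let $\mathbf C^*$ be the matrix of $(\delta^*,r^*)$. Every classifier satisfies $w-\delta^*r\le W(\delta^*)=w^*-\delta^*r^*$. Suppose one had a larger value of $g$. Lowering its $w$ slightly would give a point $\mathbf C$ with $g(\mathbf C)>g(\mathbf C^*)$ and $\nabla g(\mathbf C^*)\cdot(\mathbf C-\mathbf C^*)<0$. This contradicts quasi-concavity. ∎

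**Proof of Lemma 3.2.** Take $c_1\le1/(2M)$. By (3), there is a threshold pair $(\tilde\delta,r)$ with $|\tilde\delta-\delta|\le c_1s$ and $|r-\hat R|\le c_1s$. Since $W$ is 1-Lipschitz, $(\hat\pi,\hat R,\hat W+\delta\hat R)$ is within $Cc_1s$ of the matrix of this pair. For small $c_1$, both lie in a fixed compact convex subset of $\mathcal D$. The two values of $\Psi$ thus differ by at most $Cc_1s$.

By Lemma 3.1, the value at the pair has the correct sign and magnitude at least $cs/2$. This proves the first claim for small $c_1$.

For the second claim, note that

$$\partial_r\Psi_\delta=-\kappa-\tau_w\Psi_\delta. \tag{5}$$

If $\kappa\equiv0$, this is a homogeneous linear equation. The sign of $\Psi_\delta$ is then constant on the interval of $r$ where it is defined, and we may apply the first claim with $\hat R=R(\delta)$. ∎

## Appendix B. The Upper Bound

**Proof of Lemma 4.1.** The matrix $\mathbb E\Gamma$ is the Gram matrix of the monomials under a measure on $[-1,1]^d$ with density at most $M$ and mass at least $1/M$. By compactness, there is $t>0$ such that every polynomial of degree less than $\beta$ with unit coefficient vector has modulus at most $t$ on a set of volume at most $1/(2M^2)$. Hence $\mathbb E\Gamma\succeq t^2(2M)^{-1}\mathrm{Id}$.

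For small $\lambda$, Bernstein's inequality for Poisson sums shows that the two design conditions fail with probability at most $Ce^{-cn'h^d}$. This is smaller than every power of $1/n$.

When the conditions hold, $\hat\eta_h(x)$ is a linear combination of labels whose weights reproduce polynomials of degree less than $\beta$. The absolute weights have sum at most $C$ and maximum at most $C/(n'h^d)$. Given the design, the bias is therefore at most $Ch^\beta$, and the noise is sub-Gaussian with variance proxy $C/(n'h^d)$. All three claims follow, using $nH^dA^2=\Lambda$ for the last. ∎

**Proof of Lemma 5.1.** Put $m_\ell=\mathbb EZ_{\ell,1}$. By Lemma 4.1, with constants independent of $c_0$,

$$|m_\ell|\le C2^{-\ell},\qquad \Big|\sum_{\ell\le J}m_\ell-u\Big|\le C2^{-J},\qquad \|Z_{\ell,1}\|_2\le C2^{\ell d/(2\beta)} .$$

*Mean.* Let $|t|\le T$. For small $c_0$, we have $e^2|tm_\ell|\le k_\ell$ for all $\ell$. The mean of the $\ell$-th factor of $\hat E(t)$ is the Taylor polynomial of $e^{\mathrm itm_\ell}$ of degree $k_\ell$. Its error is at most

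$$\frac{|tm_\ell|^{k_\ell+1}}{(k_\ell+1)!}\le e^{-k_\ell}\le e^{-k_J}.$$

The factors are independent, and $k_J\ge c\Lambda/(\log\Lambda)^3$. Therefore

$$|\mathbb E\hat E(t)-e^{\mathrm itu}|\le(1+e^{-k_J})^{J+1}-1+CT2^{-J}\le C\Lambda^{-N-2}.$$

*Second moment.* For $y\ge0$ and $Q\ge1$, we have $\sum_{m\le k}y^m/m!\le Q^ke^{y/Q}$. Apply this to the $L_2$ norm of the $\ell$-th factor, with $y=T\|Z_{\ell,1}\|_2$ and $Q=2^{\ell(1+d/(2\beta))}$. Independence gives

$$\log\|\hat E(t)\|_2\le C\sum_{\ell\le J}(\ell k_\ell+T2^{-\ell})\le C(c_0\Lambda+J^2)\le\varepsilon\Lambda/4$$

for small $c_0$.

Integration against $\phi_p$ multiplies the bias bound and the $L_2$ bound by at most $C\Lambda$. Clipping does not increase the second moment, and changes the mean by at most $n^{\varepsilon-1}$. ∎

**Proof of Lemma 5.2.** Let $s=|\delta-\delta^*|$. We may assume $s\ge C_1a_n$ for a large constant $C_1$, since the claim is otherwise trivial. We verify the conditions of Lemma 3.2. The condition on $\hat\pi$ fails with probability at most $C/(ns^2)\le Ca_n/s$.

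*Plug-in estimates.* Here $a_n=A$. With probability at least $1-n^{-9}$, the pilot is within $BA\le c_1s/2$ of $\eta$ at every fresh point. On this event, $\hat R$ lies between the empirical frequencies of $\{\eta>\delta+c_1s\}$ and $\{\eta>\delta-c_1s\}$. Also, $\hat W$ is within $BA$ of the empirical mean of $(\eta-\delta)_+$. Chebyshev's inequality gives (2) and (3) with the required probability.

*Corrected estimates: pointwise bounds.* These estimates are used only when $p+\alpha\ge1$ and $a_n\ge\rho^{p+\alpha}+n^{-1/2}$. Since $\alpha\beta<d$, we can fix $\varepsilon$ so that

$$H^dn^\varepsilon\le\rho^\alpha\Lambda^{-2-\alpha}. \tag{6}$$

Let $|u|\le2B$, and consider the affine piece of $\psi_p$ at $u$. At $u-y$, it differs from $\psi_p1_{[-3B,3B]}$ by at most $3|y|^p$, and by zero if $|y|<|u|/2$. Since $K$ is even and decays rapidly,

$$|S_p(u)-\psi_p(u)|\le C\Lambda^{-p}(1+\Lambda|u|)^{-N}.$$

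Put $z=|\eta(x)-\delta|$ and $e(x)=\xi_p(x,\eta(x))-\psi_p(\eta(x)-\delta)$. Always $|e(x)|\le n+2$. If the pilot is within $BA$ of $\eta(x)$, then either $e(x)=0$, or $z\le2BA$ and $e(x)=A^p(\hat S_p(x)-\psi_p(u))$. The pilot determines which case occurs and is independent of $\hat S_p$. Lemma 5.1 therefore yields

$$|\mathbb Ee(x)|\le C\rho^p(1+z/\rho)^{-N}+Cn^{-8}, \tag{7}$$

$$\mathbb Ee(x)^2\le CA^{2p}n^\varepsilon1\{z\le2BA\}+Cn^{-8}. \tag{8}$$

The margin condition gives $\mu(z\le t)\le M(s+t)^\alpha$.

*Bias.* Let $L$ be a large constant, chosen before $C_1$. There are three cases.

1. If $s\le L\rho$, summing (7) over dyadic ranges of $z$ bounds the bias by $C_L\rho^{p+\alpha}+Cn^{-8}\le c_1s/2$.
2. If $s>L\rho$ and $p=1$, the bias is at most $C\rho\le c_1s/2$.
3. If $s>L\rho$ and $p=0$, then $\alpha\ge1$. The region $z\ge c_1s$ contributes bias at most $C(\rho/s)^Ns^\alpha+Cn^{-8}\le c_1s/4$. The region $z<c_1s$ has mass at most $Cs$. On it, $\mathbb E\xi_0(x,\eta(x))$ is uniformly within $o(1)$ of $[0,1]$, because $0\le S_0\le1$. So $\mathbb E\hat R$ is within $c_1s/2$ of $[R(\delta+c_1s),R(\delta-c_1s)]$.

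*Variance.* The blocks are Poisson processes, so $e(x)$ and $e(x')$ are independent when $\|x-x'\|>2H$. Hence $\operatorname{Var}\int e\,d\mu\le CH^d\int\mathbb Ee^2\,d\mu$. Averaging over the fresh sample adds at most $Cn^{-1}(1+\int\mathbb Ee^2\,d\mu)$. By (8), the total variance is at most

$$CH^dn^\varepsilon A^{2p}(s+A)^\alpha+C/n .$$

By (6), the first term is at most $C\rho^{2(p+\alpha)}$ if $s\le A$, and at most $C\rho^{p+\alpha}s^{p+\alpha}$ if $s>A$. In both cases the variance is at most $Ca_ns$. Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 5.3.** At distance $s$ from $\delta^*$, the majority vote errs with probability at most $C(a_n/s)^2$. Let $s_j=2^{-j}|I|$, and consider the dyadic grid of this spacing. Suppose the vote is correct at every grid point at distance at least $s_j$ from $\delta^*$. Then the interval remaining after $j$ steps lies within $2s_j$ of $\delta^*$. A union bound gives

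$$P(|\hat\delta-\delta^*|>2s_j)\le C\sum_{l\ge1}\Big(\frac{a_n}{ls_j}\Big)^2\le C\frac{a_n^2}{s_j^2}$$

for $j\le\lceil\log_2n\rceil$. Integrating the tail gives $\mathbb E|\hat\delta-\delta^*|\le C(a_n+1/n)$. ∎

## Appendix C. The Lower Bound

### C.1 Proof of Lemma 5.4

**(a)** We first show that no polynomial $q$ of degree at most $k$ is within $1/2$ of $\operatorname{sign}u$ on $\{2\sigma\le|u|\le1\}$. Bernstein's inequality gives $|q'|\le2k\|q\|$ on $[-\frac12,\frac12]$, where $\|q\|$ is the maximum of $|q|$ on $[-1,1]$. Such a $q$ would satisfy $\|q\|\le\frac32+4\sigma k\|q\|$, so $\|q\|\le2$. But then $1\le q(2\sigma)-q(-2\sigma)\le16\sigma k<1$.

Next, no polynomial $Q$ of degree at most $k$ is within $\sigma/8$ of $|u|$ on $\{\sigma\le|u|\le1\}$. Otherwise, take $Q$ even and set

$$q(u)=\frac{u\,(Q(u)-Q(\sigma))}{u^2-\sigma^2}.$$

For $2\sigma\le|u|\le1$, this polynomial is within $1/6$ of $u/(|u|+\sigma)$, and hence within $1/2$ of $\operatorname{sign}u$. That was just excluded.

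Thus $\psi_p$ is at distance at least $\sigma^p/16$ from the polynomials of degree at most $k$ on $\{\sigma\le|u|\le1\}$. By Hahn–Banach, there is a signed measure of total variation one that annihilates these polynomials and integrates $\psi_p$ to that distance. Let $\nu_1$ and $\nu_0$ be twice its positive and negative parts. Mixing $\nu_1$ with $\nu_0$ makes the difference exactly $\sigma^p/8$.

**(b)** The extremal property of the Chebyshev polynomial $T_k$ gives $|q(1)|\le T_k(7)\max_{[-1,-1/2]}|q|$ for $\deg q\le k$, and $T_k(7)\le14^k$. On these polynomials, evaluation at $1$ is therefore represented by a signed measure $\chi$ on $[-1,-\frac12]$ of total variation at most $14^k$. Normalize $\chi_+$ to obtain $\nu_0$. Normalize the sum of $\chi_-$ and a unit mass at $1$ to obtain $\nu_1$. ∎

### C.2 A reference distribution and the parametric bound

The set defined by (1) is open. By analyticity, it contains a point $\mathbf C_0=(\pi_0,r_0,w_0)$ at which $\kappa$, $\tau_w$ or $\tau_\pi$ is nonzero, in the curved, straight or parallel case respectively. Put $\delta_0=\tau(\mathbf C_0)$ and $W_0=w_0-\delta_0r_0$.

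Choose four probability densities that are step functions:

- $f_1,f_2$ on $[0,\delta_0]$, with means on either side of $(\pi_0-w_0)/(1-r_0)$;
- $f_3,f_4$ on $[\delta_0,1]$, with means on either side of $w_0/r_0$.

If $\alpha\le1$, take their sum positive on $[0,1]$. If $\alpha>1$, take it positive near $0$ and $1$ and zero near $\delta_0$.

The *base with weights $q$* has density $\sum_jq_jf_j(x_1-3)$ on $[3,4]\times[0,1]^{d-1}$, where we set $\eta(x)=x_1-3$. Its contribution to the four confusion entries of $1\{\eta>\delta_0\}$ is an invertible linear function of $q$. The matrix $\mathbf C_0$ corresponds to a positive vector $q^0$.

Every distribution below contains a base with weights close to $q^0$. This bounds the entries in Assumption 2(c) from below. The constants in the rest of the proof therefore do not depend on $M$, which is chosen last.

Write $D(\delta)=\Psi_\delta(\pi,R(\delta),W(\delta))$. Suppose only the base contributes to the law of $\eta(X)$ on $[\delta_0-t,\delta_0+t]\subset I$. Using $\delta$ as the parameter in (4) gives $c\le(\Phi D)'\le C$ there. So for some $c_2>0$,

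$$|D(\delta_0)|\le c_2t\ \Longrightarrow\ \delta^*\text{ exists},\quad|\delta^*-\delta_0|\le t/2,\quad|\delta^*-\delta_0|\asymp|D(\delta_0)|. \tag{9}$$

Now take the two pure base distributions corresponding to $\mathbf C_0$ and $\mathbf C_0+cn^{-1/2}\nabla\tau(\mathbf C_0)$. By (9), their thresholds differ by order $n^{-1/2}$, and both belong to the class. Their likelihood ratio is uniformly $1+O(n^{-1/2})$. Le Cam's two-point method gives the lower bound $cn^{-1/2}$ for every non-constant type.

### C.3 The nonparametric family

Let $k=\lceil\zeta\Lambda\rceil$. We choose small positive constants $\zeta$, $b$ and $\gamma$, in that order. There are three cases.

| Case | Volume $V$ | Priors from Lemma 5.4 |
|---|---|---|
| (i) straight | $\rho^\alpha$ | (a), with $p=1$ |
| (ii) curved, $\alpha\ge1$ | $\rho^\alpha$ | (a), with $p=0$ |
| (iii) curved, $\alpha<1$ | $A^\alpha$ | (b), and set $\sigma=1/2$ |

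Let $m_0=\lfloor V^{1/d}/H\rfloor$ and $m=m_0^d$. Since $\alpha\beta<d$, we have $n^c\le m\le n$. In case (iii), take $\zeta$ small enough that

$$14^{-k}m\to\infty,\qquad 14^{-k}A^{\alpha-1}\to\infty. \tag{10}$$

**The marginal.** Tile $[-m_0H,0]^d$ by cubes of side $H$ with centres $x^{(j)}$. Let $Q_j$ be the concentric cubes of side $H/2$. Give $X$ density $\gamma$ on the $Q_j$ and on the cone $\{0\le x_i\le x_1\le1\text{ for all }i\}$, and add a base. The $Q_j$ have total mass $\omega\asymp\gamma V$.

Assumption 2(b) holds. Indeed, a ball of radius $s\le2m_0H$ centred in some $Q_j$ meets the small cubes in volume at least $cs^d$. A larger ball, of radius $s\le1$, contains the part of the cone with $x_1\le s/2$. The rest of the support is a finite union of fixed convex bodies.

**The conditional probability.** Let $\varphi$ be smooth, equal to one on $[-\frac14,\frac14]^d$, and supported in $(-\frac12,\frac12)^d$. Put $y^{(j)}=(x-x^{(j)})/H$. On the cubes and the cone, set

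$$\eta_\theta(x)=\delta_0-bA-b(x_1)_+^\beta+bA\sum_{j=1}^m\big(1+\theta_j+2\sigma y^{(j)}_1\big)\varphi(y^{(j)}),\qquad\theta\in[-1,1]^m .$$

Join this to the base by a fixed smooth partition of unity. The bumps have disjoint supports and $A=H^\beta$, so Assumption 2(a) holds. For small $b$, the values on the cubes and the cone are bounded away from $0$ and $1$.

Under hypothesis $i\in\{0,1\}$, draw the $\theta_j$ independently from $\nu_i$. Put $t=bA\sigma/2$. On $Q_j$, the variable $\eta_\theta(X)$ is uniform on $\delta_0+bA\theta_j+[-t,t]$. On the cone it is at most $\delta_0-bA$. Only the base contributes on $[\delta_0-t,\delta_0+t]$, so (9) applies.

**Calibration.** Choose the base weights so that the confusion matrix of $1\{\eta_\theta>\delta_0\}$ has prior mean $\mathbf C_0$ under hypothesis 0. Then $q=q^0+O(\gamma)$ and the total mass is one. Use the same weights under hypothesis 1.

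The deviations of $(\pi,R(\delta_0),W(\delta_0))$ from $(\pi_0,r_0,W_0)$ are

$$\Delta\pi=\omega bA\,\langle u\rangle,\qquad \Delta R=\omega\,\langle\psi_0\rangle,\qquad \Delta W=\omega bA\,\langle\psi_1\rangle, \tag{11}$$

where $\langle f\rangle=m^{-1}\sum_jf(\theta_j)-\int f\,d\nu_0$. Each bracket has standard deviation at most $m^{-1/2}$.

### C.4 The hypotheses cannot be distinguished

The marginal of $X$ is the same under both hypotheses. Condition on the design, and let $N_j$ be the number of points in $Q_j$. The label vectors of different cubes are independent.

Relative to $\theta_j=0$, the likelihood ratio of the labels in $Q_j$ is

$$\prod_{X_l\in Q_j}\Big(1+bA\theta_j\frac{Y_l-\eta_0(X_l)}{\eta_0(X_l)(1-\eta_0(X_l))}\Big).$$

Expand the product. The terms are orthogonal under $\theta_j=0$, and those of degree at most $k$ have the same average under both priors. The squared $L_2$ distance between the two averaged ratios is therefore at most $4\sum_{l>k}\binom{N_j}{l}(Cb^2A^2)^l$.

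Since $\mathbb E\binom{N_j}{l}\le(nH^d)^l/l!$ and $nH^dA^2=\Lambda$, the expectation of this bound is at most

$$4\sum_{l>k}\frac{(Cb^2\Lambda)^l}{l!}\le4\sum_{l>k}\Big(\frac{eCb^2}{\zeta}\Big)^l\le n^{-4}$$

for small $b$. Summing over the cubes, the total variation distance between the two laws of the sample is at most $mn^{-2}\to0$.

### C.5 The thresholds are separated

All statements in this subsection hold with prior probability tending to one.

**Case (i).** By (5), $\Psi_{\delta_0}(\pi_0,r,W_0)=0$ for all $r$ near $r_0$. Also $|\Delta R|\le\gamma$. The mean value theorem gives

$$D(\delta_0)=-\tau_w(\tilde{\mathbf C})\,\Delta W+O(|\Delta\pi|),$$

with $\tilde{\mathbf C}$ within $O(\gamma)$ of $\mathbf C_0$. By (11), $\Delta\pi=o(\omega t)$ under both hypotheses. Moreover, $\Delta W$ is $o(\omega t)$ under hypothesis 0 and $(\frac14+o(1))\omega t$ under hypothesis 1.

For small $\gamma$, (9) shows that $|\delta^*-\delta_0|$ is $o(\omega t)$ under hypothesis 0 and of order $\omega t\asymp\rho^{1+\alpha}$ under hypothesis 1.

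**Case (ii).** Here $\omega\to0$, so (5) and (11) give $D(\delta_0)=-\kappa(\mathbf C_0)\Delta R+o(\omega)$. The shift $\Delta R$ is $o(\omega)$ under hypothesis 0 and $(\frac18+o(1))\omega$ under hypothesis 1.

Since $\omega\le\gamma\rho$ and $t\asymp\rho$, (9) applies for small $\gamma$. Thus $|\delta^*-\delta_0|$ is $o(\omega)$ under hypothesis 0 and of order $\omega\asymp\rho^\alpha$ under hypothesis 1.

**Case (iii).** Now $t=bA/4$. Under hypothesis 0, $\Delta R=\Delta W=0$ and $\Delta\pi=o(A)$. So (9) gives $|\delta^*-\delta_0|=o(A)$.

Under hypothesis 1, the first limit in (10) gives $\Delta R\ge14^{-k}\omega/2$, while $|\Delta\pi|+|\Delta W|\le CA$. For small $\gamma$, we have $\partial_r\Psi_{\delta_0}\le-\kappa(\mathbf C_0)/2$ throughout the relevant neighbourhood. By the second limit in (10),

$$D(\delta_0+t)\le D(\delta_0)+Ct\le-c\,14^{-k}\omega+CA<0 .$$

For the pure base with weights $q^0$, Lemma 3.1 gives $D(\max I)>0$. This persists under our $O(\gamma)$ perturbation. By continuity there is a Bayes threshold $\delta^*\in I$, and $\delta^*\ge\delta_0+bA/4$.

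**The margin condition.** We bound the mass that each component gives to $\{|\eta-\delta^*|\le s\}$.

- The base has bounded density. If $\alpha>1$, it also vanishes on a fixed neighbourhood of $\delta_0$, and $\delta^*\to\delta_0$. It contributes at most $Cs^\alpha$.
- Since $\delta^*\ge\delta_0-bA$, the cone contributes at most $\min\{1,(s/b)^{d/\beta}\}\le Cs^\alpha$.
- In cases (i) and (ii), the cubes have mass at most $Ct^\alpha$, and their values lie at distance at least $t/2$ from $\delta^*$. They contribute at most $Cs^\alpha$.
- In case (iii), the cubes contribute at most $C\min\{A^\alpha,sA^{\alpha-1}\}\le Cs^\alpha$.

The distributions therefore belong to $\mathcal P(\alpha,\beta,M)$ for large $M$. When $\alpha=1$, the law of $\eta(X)$ also has full support and a uniformly bounded density, because $\omega/t\le C$ and $d/\beta>1$. This is what Corollary 6.1 requires.

**Completion of the proof of Theorem 5.1.** In each case there is $\Delta_n$ of the claimed order such that $|\delta^*-\delta_0|\le\Delta_n$ under hypothesis 0 and $|\delta^*-\delta_0|\ge3\Delta_n$ under hypothesis 1.

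Given any estimator, choose hypothesis 1 when $|\hat\delta-\delta_0|\ge2\Delta_n$. By Section C.4, the two error probabilities sum to at least $1-o(1)$. Hence some distribution in the class has $P(|\hat\delta-\delta^*|\ge\Delta_n)\ge\frac12-o(1)$. Together with Section C.2, this proves the lower bound. ∎
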